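# Unbounded Hessian Approximations in Trust Region Algorithms on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for trust region algorithms assumes that the Hessian approximations are bounded or grow at most linearly. On convex functions with Lipschitz gradient the BFGS update obeys the linear bound. Carter recorded as open whether secant updates obey a uniform bound, even in the gradient direction alone, and devised safeguards to enforce one.

We show that these uniform bounds fail on infinitely differentiable, strictly convex functions with bounded Hessians and bounded level sets, in every dimension $n\ge2$. The examples apply to every algorithm that takes the full secant step when it fits in the trust region, and that accepts a step achieving its predicted reduction without reducing the radius. The function depends on the update and the starting data, and its Hessian at the minimizer has one zero eigenvalue. For the BFGS, DFP and unmodified rank one updates, the Rayleigh quotient in the gradient direction can grow linearly along the entire sequence, and the uniform predicted decrease condition can fail. For every member of the convex Broyden class other than BFGS, the growth can be exponential.

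We also prove that on strictly convex functions with a minimizer and a Lipschitz gradient, a standard unsafeguarded BFGS trust region algorithm with exact subproblem solutions still reduces the error in function value to $\epsilon$ in $O(1/\epsilon)$ iterations.

**Key words.** Unconstrained optimization, trust region methods, secant methods, Broyden class, singular minimizers, complexity.

## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function to be minimized, and let $g_k$ be its gradient at the iterate $x_k$. A trust region algorithm obtains a trial step $p_k$ by maximizing, perhaps approximately, the *predicted reduction*

$$pred_k(p)=-g_k^Tp-\tfrac12p^TB_kp\qquad\text{subject to }\|p\|\le\Delta_k. \tag{1.1}$$

It then compares $pred_k=pred_k(p_k)$ with the *actual reduction* $ared_k=f(x_k)-f(x_k+p_k)$. The convergence theory rests on one of the assumptions

$$\|B_k\|\le\beta_0, \tag{1.2}$$

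$$\|B_k\|\le\beta_0(1+k). \tag{1.3}$$

The first leads to $\lim\|g_k\|=0$ [17], and the second to $\liminf\|g_k\|=0$ [15].

Carter [2] observed that one role of (1.2) is to supply the *uniform predicted decrease condition*

$$pred_k\ge\tfrac12\beta_1\|g_k\|\min\{\Delta_k,\|g_k\|/\beta_0\}, \tag{1.4}$$

and that for this purpose it is enough to have

$$c(B_k,g_k)\equiv g_k^TB_kg_k/g_k^Tg_k\le\beta_0. \tag{1.5}$$

He noted that it was open whether secant updates satisfy (1.2) or (1.5), and he gave three procedures that enforce (1.5), one of them under convexity.

Two cases are understood. If the errors $\|x_k-x^*\|$ are summable and the Hessian is Lipschitz continuous and positive definite at $x^*$, then the BFGS matrices are bounded [1], [5]. Without convexity, Dai [4] and Mascarenhas [10] constructed BFGS iterations with unit steps whose gradients stay away from zero, which forces the matrices to be unbounded.

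Between these lies the convex case. Here Powell's argument [13] gives (1.3) for BFGS, and to our knowledge it has not been determined whether a smooth convex function can produce such growth. The rate matters for complexity. The bounds of Leconte and Orban [7] and of Diouane, Habiboullah and Orban [6] are polynomial in $1/\epsilon$ when $\|B_k\|=O(k^s)$ with $s<1$, whereas those of [6] are exponential when $s=1$. Whether secant updates satisfy a bound with $s<1$ is raised in [7].

We prove the following results. In (a) and (b), the algorithm is any that satisfies (A1) and (A2) of Section 2. In (a)–(c), $n\ge2$ and the function is $C^\infty$ and strictly convex, with bounded Hessian and bounded level sets. The iterates converge R-linearly to its minimizer, where the Hessian has rank $n-1$.

(a) For the convex Broyden class, which includes BFGS and DFP, and for the unmodified rank one update, both $\|B_k\|$ and $c(B_k,g_k)$ can be of exact order $k$. Conditions (1.2), (1.4) and (1.5) all fail, and Powell's bound is sharp.

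(b) For every member of the convex class except BFGS, $c(B_k,g_k)$ can grow exponentially. Thus BFGS is the only member for which convexity guarantees (1.3).

(c) Linear growth of the BFGS matrices also occurs with step lengths satisfying the strong Wolfe conditions, for constants $c_1<\frac12\le c_2$.

(d) On strictly convex functions with a minimizer and a Lipschitz gradient, BFGS with exact subproblem solutions and a standard radius rule nevertheless needs only $O(1/\epsilon)$ iterations.

Prescribing a trajectory and then interpolating a function is an established technique [4], [10]. It has recently been used for the nonconvergence of DFP with line searches [9] and, with flat $C^\infty$ interpolation, for the Q-order of BFGS [8]. Powell [16] studied secant iterations on quadratics in two variables through scalar recurrences. Our additional difficulty is that smoothness must be reconciled with steady growth of the matrices along a convergent sequence. The proof of (d) uses the trace inequality of [14] and [1].

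Section 2 reduces the iteration to three scalar recurrences and shows how to recover a function from them. Section 3 contains the examples, and Section 4 the complexity bound. Section 5 summarizes the results and their limits.

## 2. Preliminaries.

We omit the index $k$ where possible and write $+$ for $k+1$. With $y=g_+-g$, the Broyden class is

$$B_+=B-\frac{Bpp^TB}{p^TBp}+\frac{yy^T}{y^Tp}+\phi\,(p^TBp)\,zz^T,\qquad z=\frac{y}{y^Tp}-\frac{Bp}{p^TBp}. \tag{2.1}$$

A fixed $\phi\in[0,1]$ gives a member of the *convex class*, with $\phi=0$ for BFGS and $\phi=1$ for DFP. The choice $\phi=y^Tp/(y^Tp-p^TBp)$ gives the *rank one* update [12, §6.3]. These are the only updates considered.

If $f$ is convex and its gradient has Lipschitz constant $L$, then [11, Theorem 2.1.5]

$$\|y\|^2\le L\,y^Tp. \tag{2.2}$$

Hence each BFGS update increases the trace by at most $L$, which gives (1.3).

We call a trust region algorithm *regular* if it has two properties.

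(A1) If $B_k$ is positive definite and $\|B_k^{-1}g_k\|\le\Delta_k$, then $p_k=-B_k^{-1}g_k$.

(A2) If $ared_k\ge pred_k$, then $x_{k+1}=x_k+p_k$, the matrix is updated by (2.1), and $\Delta_{k+1}\ge\Delta_k$.

Exact and dogleg steps satisfy (A1). The acceptance and radius rules of the basic algorithms in [3] and [12] conform to (A2).

Let $\mathcal C_n$ be the set of strictly convex $C^\infty$ functions on $\mathbb R^n$ that have bounded level sets and bounded derivatives of each order $\ge2$.

The examples are built from

$$F(u,v)=\tfrac12u^2+h(v).$$

We write $g=(u,w)^T$ and $p=-B^{-1}g=(\delta,\sigma)^T$. Necessarily $u_+=u+\delta$. We choose each $w_+$ freely, and later construct $h$ with $h'(v_k)=w_k$.

Suppose that $B$ is positive definite and $\delta\sigma\ne0$. Put $a=-g^Tp>0$ and $\nu=(1,-\delta/\sigma)^T$. The matrix $B-gg^T/a$ is positive semidefinite of rank one and annihilates $p$. We may therefore define the *state* $(q,e,\gamma)$, with $e,\gamma>0$, by

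$$u=-(1+q)\delta,\qquad e=\delta^2/a,\qquad B=gg^T/a+\gamma\nu\nu^T. \tag{2.3}$$

It follows that

$$u_+=-q\delta,\qquad -w\sigma=a\,[1-e(1+q)],\qquad u^2/a=e(1+q)^2. \tag{2.4}$$

Every triple with $e,\gamma>0$ is a state: take $\delta=\sigma=1$ and define $a,u,w,B$ by these equations.

**LEMMA 1.** Let $t\ne-1$ be such that $\zeta=q/(1+t)$ is nonzero and exceeds $-1$. Choose $w_+$ so that $y^Tp=a/(1+\zeta)$, and put

$$\eta=e(1+\zeta),\qquad \tilde\gamma=\gamma+\phi\,e\zeta^2t^2.$$

Suppose that $\tilde\gamma>0$, and put

$$\xi=t/\tilde\gamma,\qquad J=1+(1-\eta)\xi,\qquad K=1-\eta\xi,\qquad D=1+\eta t\xi.$$

If $JK\neq0$, then

$$B_+=yy^T/y^Tp+\tilde\gamma\nu\nu^T \tag{2.5}$$

is positive definite, and

$$\delta_+=\zeta J\delta,\qquad \sigma_+=\zeta K\sigma,\qquad a_+=\frac{\zeta^2D}{1+\zeta}\,a, \tag{2.6}$$

$$1+q_+=\frac{1+t}{J},\qquad e_+=\frac{\eta J^2}{D},\qquad \gamma_+=\frac{\tilde\gamma K^2}{D}. \tag{2.7}$$

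*Proof.* The first component of $y$ is $\delta$. The vector $z=y/y^Tp+g/a$ is orthogonal to $p$ and has first component $\delta(\zeta-q)/a=-\delta\zeta t/a$. Hence $a\,zz^T=e\zeta^2t^2\nu\nu^T$, which gives (2.5). Since $y^Tp>0=\nu^Tp$, the vectors $y$ and $\nu$ are independent, so $B_+$ is positive definite.

Let $s=\zeta\,[Kp+\xi\delta\,(1,0)^T]$. Using $\delta^2=\eta\,y^Tp$, we find $y^Ts=\zeta\,y^Tp$ and $\nu^Ts=\zeta\xi\delta$. Therefore

$$B_+s=\zeta y+\zeta t\delta\nu .$$

This vector has inner product $\zeta\,y^Tp=-g_+^Tp$ with $p$, and its first component is $q\delta=-u_+$. It must equal $-g_+$, so $p_+=s$.

Formulas (2.6) follow, the last from $a_+=s^TB_+s$, and they imply the first two formulas in (2.7). Finally, (2.5) gives $\det B_+=\tilde\gamma\,y^Tp/\sigma^2$, while (2.3) at the new iterate gives $\det B_+=\gamma_+a_+/\sigma_+^2$. Equating these gives $\gamma_+$. □

For the rank one update, $\phi=-1/\zeta$. Thus for all the updates considered,

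$$|\tilde\gamma-\gamma|\le e\,t^2\max\{\zeta^2,|\zeta|\}. \tag{2.8}$$

From now on $\gamma$ is large. The notation $A\approx A'$ means that $A/A'\to1$ as $\gamma\to\infty$. This and the $O$ notation are uniform over the states allowed by the hypotheses in force. The next lemma lets us prescribe $q_+$ exactly.

**LEMMA 2.** The following hold for all sufficiently large $\gamma$.

(i) Suppose that $q\ne0$, $q\ge-\frac14$, $e(1+|q|)\le\frac1{10}$ and $eq^2\le\frac{\gamma}{10}$. If $|\hat q|\le\frac14$, then Lemma 1 applies with some $t=\hat q+O(1/\gamma)$ for which $q_+=\hat q$. Moreover $\eta\le\frac15$, $\ J,K,D\approx1$, and

$$|\tilde\gamma-\gamma|\le e\max\{q^2,|q|\},\qquad \gamma_+=\tilde\gamma-\eta\,t(t+2)+O(\eta/\gamma). \tag{2.9}$$

(ii) Suppose that $-1\le q<0$ and $e\gamma\le1$. If $Z\ge\gamma^2/4$, then Lemma 1 applies with some $t$ for which $q_+=Z$. Moreover $\eta\approx e$, $\ K\approx1$, $\ D\approx1+e\gamma$, $\ \tilde\gamma=\gamma(1+O(e))$, and

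$$\zeta\approx\frac{|q|}{\gamma},\qquad e_+\approx\frac{e\gamma^2}{Z^2(1+e\gamma)},\qquad \gamma_+=\frac{\gamma\,(1+O(e))}{1+e\gamma}. \tag{2.10}$$

*Proof.* (i) For $|t|\le\frac12$ we have $\zeta\ge-\frac12$, $|\zeta|\le2|q|$ and $|\zeta t|\le|q|$. Hence $\eta\le\frac15$, and (2.8) gives the first part of (2.9). Consequently $\tilde\gamma\ge0.9\gamma$, $\xi=O(1/\gamma)$, and $J,K,D=1+O(1/\gamma)$.

By (2.7), $q_+=t+O(1/\gamma)$. Since $q_+$ is continuous in $t$, it takes the value $\hat q$. The second part of (2.9) follows on multiplying $K^2/D=1-\eta\xi(t+2)+O(\eta\xi^2)$ by $\tilde\gamma$.

(ii) For $-2\gamma\le t\le-\gamma/2$ we have $0<\zeta=O(1/\gamma)$. Hence $\eta=e(1+O(1/\gamma))$, and $\tilde\gamma=\gamma(1+O(e))$ by (2.8). Since $e\le1/\gamma$, the continuous function

$$J-\frac{1+t}{1+Z}=1+\frac t\gamma+O(1/\gamma)$$

vanishes at some $t=-\gamma+O(1)$. At that point $q_+=Z$, $\ J\approx-\gamma/Z$, $\ K=1+O(e)$, and $D=(1+e\gamma)(1+O(e))$. Substitution in (2.7) completes the proof. □

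A *run* is an infinite sequence of steps generated by Lemma 1. We call it *admissible* if it satisfies the following conditions.

(R1) At every step, $q>-1$, $\ e\le\frac1{50}$, $\ e(1+q)\le\frac1{50}$, $\ \eta<1$, $\ \zeta\ge-\frac14$, and $0<D/K\le\frac32$.

(R2) The sequence $\sigma_k$ tends to zero R-linearly, and the numbers $v_k=-\sum_{j\ge k}\sigma_j$ satisfy $|v_k|-|v_{k+1}|\ge0.54\,|\sigma_k|$.

(R3) For some $C$ and all large $k$, each of $|\sigma_k|$, $e_k$ and $1+q_k$ is at least $C^{-k}$.

(R4) $\tilde\gamma_k\to\infty$, and $\big(\prod_{j<k}\min\{1,3|\zeta_j|\}\big)^{1/k}\to0$.

**LEMMA 3.** Let an admissible run be given, together with $n\ge2$, $x_0\in\mathbb R^n$, a positive definite $B_0$, and $\Delta_0>0$. There is an $f\in\mathcal C_n$ on which every regular algorithm, with these starting data and the update of the run, behaves as follows.

Every $B_k$ is positive definite, $p_k=-B_k^{-1}g_k$, and $ared_k\ge-\frac12g_k^Tp_k=pred_k$. The iterates converge R-linearly to the minimizer, where the Hessian has rank $n-1$. The quotient $\|B_{k+1}\|/\tilde\gamma_k$ has a finite positive limit, and for some $C$,

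$$\frac{c(B_k,g_k)}{\|B_k\|}\to1,\qquad pred_k\le\frac{C\,\|g_k\|^2}{e_k(1+q_k)^2}. \tag{2.11}$$

*Proof.* We first work in the coordinates of the run. By (2.4) and (R1), $w\sigma<0$ and $0.98a\le|w\sigma|\le a$. By (2.4) and (2.6),

$$\frac{w_+}{w}=\frac{\zeta}{1+\zeta}\cdot\frac DK\cdot\frac{1-e_+(1+q_+)}{1-e(1+q)}.$$

This quotient has the sign of $\zeta$ and modulus at most $3|\zeta|$, so it exceeds $-1$. It is less than $1$ because $(w_+-w)\sigma=(1-\eta)\,y^Tp>0$. Thus $|w_k|$ is strictly decreasing, and (R4) gives

$$|w_k|^{1/k}\to0. \tag{2.12}$$

By (R2), $|v_k|$ decreases strictly to zero and $v_k\sigma_k<0$. Hence $v_k$ and $w_k$ have the same sign.

Fix a strictly increasing $\chi\in C^\infty[0,1]$ with $\chi(0)=0$, $\chi(1)=1$ and $\int_0^1\chi\ge0.99$, all of whose derivatives vanish at both endpoints. Define an even function $h$ by $h(0)=h'(0)=0$,

$$h'(v)=|w_{k+1}|+(|w_k|-|w_{k+1}|)\,\chi\!\left(\frac{v-|v_{k+1}|}{|v_k|-|v_{k+1}|}\right),\qquad |v_{k+1}|\le v\le|v_k|, \tag{2.13}$$

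and $h''(v)=\chi(\min\{v-|v_0|,1\})$ for $v\ge|v_0|$. Then $h'$ is continuous, strictly increasing, and smooth away from zero, and $h'(v_k)=w_k$.

On the $k$th interval, the $j$th derivative of $h'$ is bounded by a constant depending on $j$ times $|w_k|/|\sigma_k|^j$. This tends to zero as $k\to\infty$, by (R3) and (2.12). Hence $h$ is $C^\infty$, with all derivatives zero at the origin, and $F\in\mathcal C_2$.

The reduction in $F$ at step $k$ is

$$\tfrac12(1+2q)\delta^2+\int_{|v_{k+1}|}^{|v_k|}h'\ \ge\ -\tfrac12ea+(0.99)(0.54)|w\sigma|\ \ge\ 0.51\,a ,$$

whereas the predicted reduction is $a/2$.

Next, (2.3), (2.4) and (R1) give

$$u^2\le\frac{2|w\sigma|}{e},\qquad \Big(\frac\delta\sigma\Big)^2\le\frac{|w|}{|\sigma|},\qquad \Big|\frac wu\Big|\le\frac{|\delta/\sigma|}{e(1+q)}.$$

By (R3) and (2.12), all three quantities tend to zero faster than any geometric sequence. So $(u_k,v_k)\to0$ R-linearly, $\nu_k\to(1,0)^T$, and the second component of $g_k/\|g_k\|$ tends to zero. The first term of (2.5) is bounded, by (2.2). Therefore $B_{k+1}/\tilde\gamma_k\to\operatorname{diag}(1,0)$.

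For general starting data, add to $F$ half the sum of the squares of $n-2$ further variables. Start these at zero and extend the initial matrix by an identity block; the run is unaffected. Mark the resulting quantities with hats. Choose $T$ with $T^T\hat B_0T=B_0$, and for $s>0$ put

$$f(x)=s^2\hat F\big(\hat x_0+T(x-x_0)/s\big).$$

By induction in (2.1), the full step iteration on $f$ has

$$B_k=T^T\hat B_kT,\qquad g_k=sT^T\hat g_k,\qquad p_k=sT^{-1}\hat p_k ,$$

and both reductions are multiplied by $s^2$. For small $s$, every step has length at most $\Delta_0$. By (A1) and (A2), every regular algorithm then follows this iteration.

If $b$ is the first column of $T^T$, then $B_{k+1}/\tilde\gamma_k\to bb^T$, and the line spanned by $g_k$ tends to that spanned by $b$. This proves the assertions about $B_k$. The bound on $pred_k$ follows from the last identity in (2.4). □

## 3. Growth of the Hessian approximations.

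We assemble a run from three kinds of blocks. Each begins and ends with $q=-\frac15$ and is specified by the successive values of $q$.

*Block I:* $\quad-\frac15\to\frac16\to-\frac15$.

*Block II:* $\quad-\frac15\to\frac17\to-\frac15$.

*Block III:* $\quad-\frac15\to-\dfrac{\gamma}{10Z}\to Z\to-\frac15$, where $Z=e\gamma^5$.

Here $e$ and $\gamma$ are the values at the start of the block, and primes will denote values at its end. The middle step of Block III uses Lemma 2(ii). All other steps use Lemma 2(i).

Blocks I and II both increase $\gamma$, and they move $e$ in opposite directions. Block III reduces $|w|$ by a large factor while reducing $|\sigma|$ by only a bounded factor. This is what makes $h$ infinitely differentiable.

**LEMMA 4.** The following hold for all sufficiently large $\gamma$.

(i) If $e\le0.011$, then Blocks I and II can be executed, their steps satisfy (R1), and $e/25\le\gamma'-\gamma\le e/5$. The quotient $e'/e$ lies in $[1.001,1.002]$ for Block I and in $[0.97,0.98]$ for Block II.

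(ii) If $\frac12\gamma^{-3}\le e\le\frac1{100}\gamma^{-1}$, then Block III can be executed and its steps satisfy (R1). All values of $\gamma_k$ and $\tilde\gamma_k$ in the block, including $\gamma'$, are within $3e\gamma^2$ of $\gamma$. Also $\frac12\le e'\gamma'^3\le2$, and the state from which the third step is taken has $e_k(1+q_k)^2\ge\frac12e\gamma^2$.

*Proof.* (i) At each step, Lemma 2(i) gives $\zeta\approx q/(1+\hat q)$ and $e_+\approx\eta=e(1+\zeta)$. The limiting values as $\gamma\to\infty$ are shown below. The last column is the sum of the two terms $-\eta\,t(t+2)$ in (2.9), divided by $e$.

| Block | Values of $\zeta$ | $e'/e$ | Main part of $(\gamma'-\gamma)/e$ |
|---|---|---|---|
| I | $-\frac6{35},\ \frac5{24}$ | $\frac{841}{840}$ | $-\frac{29}{35}\cdot\frac{13}{36}+\frac{841}{840}\cdot\frac9{25}=0.061\ldots$ |
| II | $-\frac7{40},\ \frac5{28}$ | $\frac{1089}{1120}$ | $-\frac{33}{40}\cdot\frac{15}{49}+\frac{1089}{1120}\cdot\frac9{25}=0.097\ldots$ |

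By (2.8), the two terms $\tilde\gamma_k-\gamma_k$ together have modulus at most $0.012\,e$. The first step of each block decreases $e$, so the hypotheses of Lemma 2(i) and (R1) hold at both steps. The assertions follow.

(ii) Number the states $0,1,2,3$, and note that $\frac12\gamma^2\le Z\le\gamma^4$. The first step has

$$\zeta_0\approx-\tfrac15,\qquad e_1\approx\tfrac45e,\qquad \gamma_1=\gamma+O(e).$$

Put $D_*=1+\frac45e\gamma\in[1,1.008]$. Lemma 2(ii) gives

$$\zeta_1\approx\frac1{10Z},\qquad e_2\approx\frac{4e\gamma^2}{5Z^2D_*},\qquad |\gamma_2-\gamma_1|\le e\gamma^2. \tag{3.1}$$

Thus $e_2(1+Z)=O(\gamma^{-3})$ and $\frac12e\gamma^2\le e_2(1+Z)^2\le e\gamma^2\le\gamma/100$. Lemma 2(i) therefore applies to the third step and gives

$$\zeta_2\approx\tfrac54Z,\qquad e'\approx\eta_2\approx\gamma^{-3}/D_*,\qquad |\gamma'-\gamma_2|\le e\gamma^2+O(\gamma^{-3}). \tag{3.2}$$

These estimates, with the bounds on $\tilde\gamma$ in Lemma 2, prove (R1) and the bound $3e\gamma^2$. In particular $|\gamma'/\gamma-1|\le0.03$, so $\frac12\le e'\gamma'^3\le2$. □

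**THEOREM 5.** Let the update be a member of the convex class or the rank one update. For any $n\ge2$, $x_0\in\mathbb R^n$, positive definite $B_0$ and $\Delta_0>0$, there exist $f\in\mathcal C_n$ and $C>0$ with the following properties. Every regular algorithm accepts all its steps, keeps $B_k$ positive definite, and converges R-linearly to the minimizer of $f$. However,

$$k/C\le c(B_k,g_k)\le\|B_k\|\le Ck\qquad\text{for all }k\ge1, \tag{3.3}$$

and

$$pred_k\le C\,\|g_k\|^2/k\qquad\text{for infinitely many }k. \tag{3.4}$$

In particular, no positive constants $\beta_0,\beta_1$ satisfy (1.2), (1.4) or (1.5) for all $k$.

*Proof.* Start from the state $(-\frac15,\frac1{100},\Gamma_0)$, with $\Gamma_0$ large. The run consists of *cycles*. A cycle begins with $\gamma=\Gamma\ge\Gamma_0$ and $\frac12\Gamma^{-3}\le e\le\frac1{100}$, and it has three phases.

(1) Until $\gamma\ge2\Gamma$, apply Block I if $e<0.01$ and Block II otherwise.

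(2) Apply Block II until $e\gamma\le0.01$.

(3) Apply Block III $\lceil\Gamma\rceil$ times.

In phase (1), $e$ never exceeds $0.01002$. After $O(\log\Gamma)$ blocks it reaches $[0.0097,0.01002]$ and remains there. By Lemma 4(i), the phase contains at least $\Gamma$ and at most $O(\Gamma)$ blocks. It ends with $e\ge0.0097$ and $\gamma\le2\Gamma+1$.

In phase (2), each block multiplies $e\gamma$ by a factor in $[0.97,0.99]$. The phase has $O(\log\Gamma)$ blocks and ends with $0.0097\le e\gamma\le0.01$. Since $e$ decreases geometrically, $\gamma$ increases by less than $1$.

Lemma 4(ii) now applies to the first block of phase (3), which changes $\gamma$ by at most three percent. Each later block begins with $\frac12\le e\gamma^3\le2$, so the lemma applies again and $\gamma$ changes by at most $6/\gamma\le6/\Gamma$.

The cycle therefore ends with $1.9\Gamma\le\gamma\le2.1\Gamma$, in a state from which another cycle can begin. Its length is of exact order $\Gamma$, and throughout it $\gamma_k$ and $\tilde\gamma_k$ lie in $[\Gamma/2,3\Gamma]$. Consequently both are of exact order $k$.

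We next verify admissibility. Condition (R1) is part of Lemma 4.

For (R2), note that $\sigma_+/\sigma\approx\zeta$ at every step. Across Blocks I, II and III, the limiting values of $\sigma'/\sigma$ are $-\frac1{28}$, $-\frac1{32}$ and $-\frac1{40}$. Within a block, $|\sigma|$ never exceeds its initial value. Hence $\sigma_k\to0$ R-linearly.

Put $d_k=-v_k/\sigma_k$, so that $d_k=1+(\sigma_{k+1}/\sigma_k)d_{k+1}$. The values $d,d'$ at the two ends of a block are related by an affine map whose coefficients are arbitrarily close, for large $\Gamma_0$, to those of

$$d=\tfrac{29}{35}-\tfrac1{28}d',\qquad d=\tfrac{33}{40}-\tfrac1{32}d',\qquad\text{or}\qquad d=\tfrac45-\tfrac1{40}d'.$$

Each map is a contraction that takes $[0.77,0.81]$ into its interior. The values of $d$ at block boundaries are bounded, by the geometric decrease of $|\sigma|$. Composing the maps shows that they all lie in $[0.77,0.81]$. At the first step of a block we therefore have

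$$|v_k|-|v_{k+1}|=(2d_k-1)|\sigma_k|\ge0.54\,|\sigma_k|.$$

At the other steps $\sigma_{k+1}/\sigma_k>0$. Working backward from the end of the block gives $d_k>1$, so that $|v_k|-|v_{k+1}|=|\sigma_k|$. This proves (R2).

For (R3), we have $1+q_k\ge\frac45$, and (3.1) shows that $1/e_k=O(k^7)$. Each block multiplies $|\sigma|$ by at least $\frac1{41}$. Within a block, $|\sigma|$ falls by a factor of at most $O(k^4)$. Hence (R3) holds.

For (R4), each Block III contains a step with $3|\zeta|\le1/\Gamma$, by (3.1). A cycle thus contributes a factor of at most $\Gamma^{-\Gamma}$ to the product. Every index $k$ in the following cycle is $O(\Gamma)$, so the $k$th root of the product tends to zero.

Lemma 3 now gives $f$, and (3.3) for large $k$. Enlarging $C$ covers the remaining indices. In the first Block III of each cycle, Lemma 4(ii) supplies an index with $e_k(1+q_k)^2\ge0.004\,\Gamma$. Then (2.11) gives (3.4). This contradicts (1.4), because $\Delta_k\ge\Delta_0$ and $g_k\to0$. □

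Carter's safeguards enforce (1.5) on every function in $\mathcal C_n$ [2, Theorems 4 and 6]. Theorem 5 shows that this is a property the unmodified updates lack.

When $\phi>0$, a single step with large $\zeta$ can double $\gamma$ through the term $\phi e\zeta^2t^2$. This leads to much faster growth.

**THEOREM 6.** Let $\phi\in(0,1]$ be fixed. For any $n\ge2$, $x_0\in\mathbb R^n$, positive definite $B_0$ and $\Delta_0>0$, there exist $f\in\mathcal C_n$, $C>0$ and $\rho>1$ with the following properties. Every regular algorithm accepts all its steps and converges R-linearly to the minimizer. However,

$$c(B_k,g_k)\ge\rho^k/C\quad\text{for all }k,\qquad pred_k\le C\rho^{-k}\|g_k\|^2\quad\text{at every fourth iteration}.$$

In particular (1.3) fails, and so do (1.4) and (1.5) with $\beta_0$ replaced by $\beta_0(1+k)$.

*Proof.* Consider a state with $\gamma$ large, depending on $\phi$, and

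$$0<1+q\le5\gamma^{-1/4},\qquad \tfrac12\le e\gamma^{5/2}\le2. \tag{3.5}$$

Put $Y=\gamma(2\gamma)^{5/2}/\phi$ and $Z=Y\gamma\sqrt{6\phi e}$. Then $Z$ has exact order $\gamma^{13/4}$, and

$$\sqrt{3\phi}\,\gamma^{-1/4}\le Z/Y\le\sqrt{12}\,\gamma^{-1/4}.$$

We take four steps, numbering the states $0,\dots,4$.

(1) Apply Lemma 1 with $t=-3\gamma$. Then $\zeta_0\approx1/(3\gamma)$, $\ \tilde\gamma_0=\gamma+O(e)$, $\ J\approx-2$, and $K,D\approx1$. Hence $q_1\approx\frac32\gamma$, $\ e_1\approx4e$, and $\gamma_1\approx\gamma$.

(2) Since $e_1q_1^2=O(\gamma^{-1/2})$, we may apply Lemma 2(i) with $\hat q=-\gamma/(2Y)$. Then $\zeta_1\approx\frac32\gamma$, $\ e_2\approx6e\gamma$, and $\gamma_2\approx\gamma$.

(3) Since $e_2\gamma_2=O(\gamma^{-1/2})$, we may apply Lemma 2(ii) with target $Z$. Then $\zeta_2\approx1/(2Y)$, $\ e_3\approx6e\gamma^3/Z^2=\gamma/(\phi Y^2)$, and $\gamma_3\approx\gamma$.

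(4) Apply Lemma 1 with $t=Z/Y-1$, so that $\zeta_3=Y$. Then $\tilde\gamma_3-\gamma_3=\phi e_3Y^2t^2\approx\gamma$, $\ \eta_3\approx(2\gamma)^{-5/2}$, and $J,K,D\approx1$. Hence

$$\gamma_4\approx2\gamma,\qquad e_4\approx(2\gamma)^{-5/2},\qquad 1+q_4\approx Z/Y.$$

Since $2^{1/4}\sqrt{12}<5$, the last state again satisfies (3.5). We may therefore repeat the four steps indefinitely, and each repetition multiplies $\gamma$ by a factor in $[1.9,2.1]$.

At all four steps $\zeta>0$, $\ D/K\approx1$, and $e$, $e(1+q)$ and $\eta$ are $o(1)$. So (R1) holds. The $\sigma_k$ all have the same sign, and each repetition multiplies $|\sigma|$ by approximately $\frac14$ without exceeding its initial value. This gives (R2).

The quantities $e_k$, $1+q_k$ and $\zeta_k$ are eventually bounded below by a fixed negative power of $\gamma_k$. With the preceding description of $\sigma_k$, this gives (R3). Each repetition contains a step with $3\zeta\approx1/\gamma$, which gives (R4).

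Finally, $e_3(1+q_3)^2\approx6e\gamma^3\ge3\gamma^{1/2}$. Lemma 3 now gives both conclusions with $\rho=1.9^{1/8}$. □

The third step of Block III is very short and would fail the curvature test of a line search. Lengthening it gives a corresponding result for line search methods.

**THEOREM 7.** Let $0<c_1<\frac12\le c_2<1$. For any $n\ge2$, $x_0$ and positive definite $B_0$, there exist $f\in\mathcal C_n$ and step lengths $\alpha_k$ with the following properties. The BFGS iteration with $p_k=-\alpha_kB_k^{-1}g_k$ converges R-linearly to the minimizer and satisfies (3.3). Every step satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Tp_k,\qquad |g_{k+1}^Tp_k|\le c_2|g_k^Tp_k|,$$

and $\alpha_k=1$ whenever the unit step satisfies them.

*Proof.* For a step $p=-\alpha B^{-1}g$, define $\delta,\sigma,a,q,e$ as before, and define $\gamma$ by $B-Bpp^TB/p^TBp=\gamma\nu\nu^T$. Multiplying a step by $\alpha$ multiplies $\sigma$ and $e$ by $\alpha$, divides $1+q$ by $\alpha$, and leaves $\gamma$, $w$ and $e(1+q)$ unchanged. For $\phi=0$, formula (2.5) still holds, so Lemmas 1 and 2 still describe the next full step.

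Modify the run of Theorem 5 as follows. When Block III reaches $q=Z$, end the block and multiply the pending step by $\alpha=\frac54(1+Z)$. The lengthened step is the first step of the next block. By (3.1), its state has

$$q=-\tfrac15,\qquad e'\approx\gamma^{-3}/D_*,\qquad \gamma'=\gamma_2,\qquad \sigma'/\sigma\approx-\tfrac1{40}.$$

These are the same estimates as before, so the verification of admissibility is unchanged. The proof of Lemma 3 gives $f$, R-linear convergence, (3.3), and a reduction of at least $-\frac12g_k^Tp_k$ at every step.

All values of $\zeta$ now lie in $[-\frac14,\frac14]$. Hence $|g_+^Tp|/|g^Tp|=|\zeta|/(1+\zeta)\le\frac13$.

At an iteration with $\alpha\ne1$, both terms of $g^Tp=u\delta+w\sigma$ are negative. The unit step $p/\alpha$ would multiply $u$ by $1-5/(4\alpha)$. By (2.13), it would multiply $w$ by at least $\chi(1-2/\alpha)$. Since $\alpha\ge\Gamma_0^2/2$, both factors exceed $c_2$ when $\Gamma_0$ is large, so the unit step fails the second condition. □

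## 4. Complexity without uniform bounds.

Theorem 5 shows that a polynomial complexity bound for BFGS cannot be obtained by proving sublinear growth of $\|B_k\|$, or by proving (1.4). We obtain one from an averaged form of (1.4).

Fix $0<\tau_1\le\tau_2<1$, and let $p_k$ solve (1.1) exactly. If $ared_k<\tau_1pred_k$, reject the step, keep $B_k$, and halve the radius. Otherwise accept the step and apply the BFGS update. After an accepted step, double the radius if $ared_k\ge\tau_2pred_k$ and $\|p_k\|=\Delta_k$, and otherwise leave it unchanged. This algorithm is regular, so Theorem 5 applies to it.

**THEOREM 8.** Let $f$ be strictly convex, with a minimizer $x^*$ and a gradient with Lipschitz constant $L$. Let $R$ bound $\|x-x^*\|$ on the level set of $x_0$, let $B_0$ be positive definite, and put

$$S_N=4\operatorname{tr}B_0+\frac{2\|g_0\|}{\Delta_0}+\Big(4+\frac6{1-\tau_2}\Big)LN.$$

After $N$ accepted steps of the algorithm above, the current iterate $x$ satisfies

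$$f(x)-f(x^*)\le\frac{2R^2S_N}{\tau_1N^2}. \tag{4.1}$$

The number of iterations, including rejected ones, needed to reach $f(x)-f(x^*)\le\epsilon$ is $O(1/\epsilon)$.

*Proof.* We may assume that no gradient is zero. Strict convexity gives $y^Tp>0$, so every $B_k$ is positive definite. Each trial step satisfies $(B+\lambda I)p=-g$, where $\lambda\ge0$, and $\lambda=0$ if $\|p\|<\Delta$.

Put $\theta=\|Bp\|^2/p^TBp$, and let $A$ be the set of the first $N$ accepted iterations. Taking traces in (2.1) and using (2.2) gives

$$\sum_{k\in A}\theta_k\le\operatorname{tr}B_0+LN. \tag{4.2}$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|g\|^2\le(\theta+\lambda)(p^TBp+\lambda\|p\|^2)=(\theta+\lambda)(-g^Tp).$$

Since $-g^Tp\le2\,pred$ and $-g^Tp\le\|g\|\Delta$, we obtain

$$pred\ge\frac{\|g\|^2}{2(\theta+\lambda)},\qquad \frac{\|g\|}{\Delta}\le\theta+\lambda. \tag{4.3}$$

Also $\lambda\le\|g\|/\Delta$. Let $\omega_k=\min_{j\le k}\|g_j\|$ and $M_k=\theta_k+\omega_k/\Delta_k$. The function $s\mapsto s^2/(\theta+s/\Delta)$ is increasing, so

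$$pred_k\ge\omega_k^2/(2M_k). \tag{4.4}$$

We shall show that

$$\sum_{k\in A}M_k\le S_N. \tag{4.5}$$

Put $\Lambda=L/(1-\tau_2)$. Since $ared\ge pred-\frac12L\|p\|^2$, any trial step with $ared<\tau_2\,pred$ satisfies

$$p^T(B+\lambda I)p\le2\,pred\le\Lambda\|p\|^2, \tag{4.6}$$

and in particular $\lambda\le\Lambda$. At a fixed iterate $\lambda\to\infty$ as $\Delta\to0$, so every sequence of consecutive rejections is finite.

Call an accepted iteration *marked* if it does not double the radius or if it directly follows a rejection. We claim that its multiplier is at most $2\Lambda$. In the first case, either $\lambda=0$ or (4.6) holds.

In the second case, let $(p,\lambda)$ belong to the rejected trial and $(p',\lambda')$ to the accepted one. Suppose that $\ell=\lambda'-\lambda>0$. Then $p'$ lies on the boundary, so $\|p'\|\ge\frac12\|p\|$. In an orthonormal eigenbasis of $B+\lambda I$, with eigenvalues $b_i$, (4.6) gives

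$$\tfrac14\|p\|^2\le\|p'\|^2=\sum_i\frac{b_i^2\,p_{(i)}^2}{(b_i+\ell)^2}\le\sum_i\frac{b_i\,p_{(i)}^2}{4\ell}\le\frac{\Lambda\|p\|^2}{4\ell}.$$

Hence $\ell\le\Lambda$, which proves the claim.

By (4.3), a marked iteration $j$ has $\omega_j/\Delta_j\le\theta_j+2\Lambda$. The accepted iterations between $j$ and the next marked one follow $j$ consecutively, and each doubles the radius. Together with $j$, they contribute at most $3(\theta_j+2\Lambda)$ to $\sum\omega_k/\Delta_k$. Those before the first marked iteration contribute at most $2\|g_0\|/\Delta_0$. Adding these bounds and using (4.2) proves (4.5).

Let $r_k=f(x_k)-f(x^*)$. Convexity and the monotonicity of $r_k$ give $r_k\le R\omega_k$. For $k\in A$, (4.4) then yields

$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac{ared_k}{r_k^2}\ge\frac{\tau_1}{2R^2M_k}.$$

By (4.5) and the Cauchy–Schwarz inequality, $\sum_{k\in A}1/M_k\ge N^2/S_N$. This proves (4.1).

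Finally, suppose that the $N$th accepted step occurs at iteration $k$, after $m$ rejections in all, and that $r_k>\epsilon$. Then

$$\frac{\epsilon}{RS_N}\le\frac{\omega_k}{S_N}\le\Delta_k\le2^{N-m}\Delta_0,$$

so $m\le N+\log_2(\Delta_0RS_N/\epsilon)$. Since $N=O(1/\epsilon)$ by (4.1), the result follows. □

For a full step, $\|g_k\|^2/pred_k=2\theta_k$. Inequality (4.2) therefore shows that, in a BFGS iteration with full steps on such a function, (3.4) can hold at only a bounded number of indices between $N$ and $2N$. The example of Theorem 5 has such indices at geometric spacing. It thus attains the worst possible order both in the size of these failures of (1.4) and in their frequency.

## 5. Concluding remarks.

**5.1. Summary.** Smoothness, strict convexity, bounded level sets and summable errors together do not keep secant matrices bounded. One zero eigenvalue at the minimizer allows the BFGS, DFP and rank one matrices of a regular algorithm to grow linearly, with the gradient asymptotically aligned with the direction of growth. For the convex class apart from BFGS, the growth can be exponential.

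A uniform predicted decrease at every iteration therefore requires some modification of the algorithm, such as Carter's. For BFGS with exact steps on strictly convex functions, an averaged version holds without modification and suffices for an $O(1/\epsilon)$ bound.

**5.2. Extensions.** All derivatives of our function $h$ vanish at its minimizer. We do not know whether the BFGS matrices remain bounded on convex polynomials, or on real analytic convex functions with bounded level sets.

The examples are constructed in exact arithmetic for prescribed starting data, and we make no claim about their stability under perturbation. They do not cover rules that tie the radius to the length of the last successful step, conjugate gradient steps that are stopped early, or updates that are skipped by an angle test. Theorem 8 uses exact subproblem solutions, and we have not proved its analogue for dogleg steps.
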